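# THE SPECTRUM OF ADDITIVE PRINCIPAL COMPONENTS UNDER TAIL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Additive principal components (APCs) are known to exist when the conditional expectations between pairs of variables are compact. Tail dependence violates this assumption. We extend the existence theorem of Donnell, Buja and Stuetzle to tail-dependent distributions, for continuous real variables with unrestricted transformations. We assume that pairs of variables have densities, or satisfy a weaker smoothing condition, and that joint probabilities of rare events are approximated by scale-invariant tail densities. Compactness is exactly the case in which the tail densities vanish.

Under these assumptions the essential spectrum of the APC operator is an interval, computed from a matrix of Mellin transforms. The $k$th smallest APC exists if and only if at least $k$ eigenvalues lie at or below the left endpoint. If the tail approximation holds at a power rate, there is no singular continuous spectrum, and eigenvalues can accumulate only at 1. In that case any tail dependence makes the sequence of smallest APCs finite and the eigenfunctions incomplete.

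As examples, a Clayton copula with parameter $\theta>0$ has a smallest APC if and only if $\theta<1/2$, and every nonsingular multivariate $t$ distribution with at least seven degrees of freedom has one. Lastly we show that, under our assumptions, population correspondence analysis with $n$ quantile classes fills the interval with eigenvalues at the rate $\log n$.

*AMS subject classifications.* Primary 62H25; secondary 62H05, 47B35.

*Key words and phrases.* Concurvity, copula, essential spectrum, horseshoe effect, multiple correspondence analysis, Wiener–Hopf operator.

## 1. Introduction

A smallest *linear* principal component always exists, because it minimizes a variance over a finite-dimensional sphere. A smallest *additive* principal component has to solve

$$\operatorname{var}\sum_{i=1}^p\phi_i(X_i)=\min\quad\text{subject to}\quad\sum_{i=1}^p\operatorname{var}\phi_i(X_i)=1,$$

and here the minimum may be out of reach. Transformations that concentrate on ever rarer events can keep lowering the variance without converging to anything.

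Donnell, Buja and Stuetzle (1994), DBS henceforth, identified the APCs with eigenfunctions of an operator $\mathbf P$. They then proved that if all pairwise conditional expectations are compact, so is $\mathbf P-\mathbf I$. The extreme APCs then exist, the eigenfunctions are complete, and 1 is the only possible accumulation point of the eigenvalues (their Lemma 4.6 and Corollary 4.7). Compactness plays the same part in Rényi (1959) and in the ACE theory of Breiman and Friedman (1985). It is a serious restriction. Beare (2010) observed that a square-integrable copula density rules out tail dependence, and compactness alone already does so. No multivariate $t$ distribution is covered.

Our purpose is to find what replaces the DBS theorem when extremes occur together. We treat distributions with regular tails that satisfy a smoothing condition, both defined in Section 2. For these, the accumulation point 1 opens into an explicitly computable band, and APCs exist down the hierarchy until the band is reached. If the tails are regular at a power rate and the band is nondegenerate, it carries absolutely continuous spectrum and is reached after finitely many steps.

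Later work on APCs has taken other directions. Tan, Buja and Ma (2015) develop kernel estimates with a consistency theory. Guo and Zhang (2022) compute the extreme eigenvalues for pairwise Gaussian variables and for nested sums. Outside the compact case, the closest results we know concern two variables. Chang and Chen (2024) find the maximal correlation of stable laws, and Bücher and Staud (2024) that of the Marshall–Olkin law. Cuadras (2002) describes a continuum of canonical correlations for a singular copula. Peyre (2010) magnifies the corners of one particular distribution and obtains a scale-invariant operator, which is the idea that we pursue in general. Siburg and Strothmann (2020) attach operators to tail dependence functions. For general Markov operators, Wu (2004) and Wang (2014) study the outer edge of the essential spectrum through tail norms and isoperimetry. We know of no earlier determination of the essential spectrum or the spectral type of $\mathbf P$ for a general class of tail-dependent distributions. The tools we use, from interpolation, Wiener–Hopf theory and resonance theory, are classical and are credited where they appear.

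Section 2 gives the definitions and states the main theorem. Section 3 applies it to examples. The proof is in Section 4, which does not depend on Section 3. Section 5 describes what the band does to finite-dimensional approximations.

## 2. Definitions and eigenproperties under tail dependence

**2.1. *The APC operator.*** Let $X_1,\dots,X_p$, $p\ge2$, be real variables with continuous distribution functions $F_i$, and put $U_i=F_i(X_i)$. Let $H_i$ consist of all centered square-integrable functions of $U_i$. On $\mathbf H=H_1\times\dots\times H_p$, with $\|\Phi\|^2=\sum_i\operatorname{var}\phi_i$, define

$$[\mathbf P\Phi]_i=\phi_i+\sum_{j\ne i}P_{i|j}\phi_j,\qquad P_{i|j}\phi=\mathbf E[\phi(U_j)\mid U_i].$$

Then $\langle\Phi,\mathbf P\Phi\rangle=\operatorname{var}\sum_i\phi_i$. The $k$th smallest APC minimizes this form over unit vectors orthogonal to the preceding $k-1$ APCs. It *exists* if the first $k$ minima are attained.

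We use the following *smoothing condition*.

**(S)** *Each $P_{i|j}$, $i\neq j$, maps uniformly bounded sets of functions to relatively compact subsets of $L_2$.*

It holds under the DBS assumption. It also holds whenever the pairs $(U_i,U_j)$ have densities, with no integrability requirement (Section 4.1).

**2.2. *Regular tails.*** Each variable has two tails, $\alpha=(i,-)$ and $\alpha=(i,+)$, for which we set $V_\alpha=U_i$ and $V_\alpha=1-U_i$, respectively. If $\alpha,\beta$ belong to different variables, the region $V_\alpha,V_\beta<1/2$ is a *corner* of the unit square, with coordinates $(x,y)=(V_\alpha,V_\beta)$.

A family of *tail densities* consists of functions $g_{\alpha\beta}\ge0$ on $(0,\infty)^2$, integrable on $(0,1)^2$, such that

$$g_{\alpha\beta}(tx,ty)=t^{-1}g_{\alpha\beta}(x,y),\qquad g_{\beta\alpha}(y,x)=g_{\alpha\beta}(x,y).$$

We put $g_{\alpha\beta}=0$ when $\alpha,\beta$ belong to the same variable. Let $\Lambda_{ij}$ be the measure on the unit square with density $g_{\alpha\beta}$ in each of the four corners. Let $D_{ij}$ be the law of $(U_i,U_j)$ minus $\Lambda_{ij}$. With $|A|$ denoting Lebesgue measure, set

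$$\omega(\delta)=\max_{i\ne j}\ \sup_{|A|,|B|\le\delta}\frac{|D_{ij}(A\times B)|}{\delta}.$$

DEFINITION 2.1. The distribution has *regular tails* if $\omega(\delta)\to0$ as $\delta\to0$ for some family of tail densities. It has regular tails *at a power rate* if $\omega(\delta)=O(\delta^\varepsilon)$ for some $\varepsilon\in(0,1]$.

Taking $A$ and $B$ to be intervals gives, for tails of different variables,

$$\lim_{\delta\to0}\delta^{-1}\Pr(V_\alpha\le\delta x,\ V_\beta\le\delta y)=\int_0^x\!\!\int_0^y g_{\alpha\beta}.\tag{1}$$

Thus the $g_{\alpha\beta}$ are unique, and they are tail densities in the usual sense [Li and Wu (2013)]. At $x=y=1$, (1) is a coefficient of tail dependence. By homogeneity it vanishes only if $g_{\alpha\beta}=0$ a.e. We call the distribution *tail dependent* if one of these coefficients is positive. The left side of (1) is at most $x$, and letting $y\to\infty$ yields

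$$\int_0^\infty g_{\alpha\beta}(1,y)\,dy\le1.\tag{2}$$

**2.3. *Eigenproperties.*** For real $\tau$, define the $2p\times2p$ matrix

$$M_{\alpha\beta}(\tau)=1_{\{\alpha=\beta\}}+\int_0^\infty g_{\alpha\beta}(1,y)\,y^{-1/2-\mathrm i\tau}\,dy.$$

We show in Section 4.2 that it is well defined and Hermitian. Put

$$\lambda_-=\inf_\tau\lambda_{\min}(M(\tau)),\qquad\lambda_+=\lambda_{\max}(M(0)).$$

THEOREM 2.2. *Assume* (S) *and regular tails.*

(a) *The essential spectrum of $\mathbf P$ is $[\lambda_-,\lambda_+]$. Under tail dependence $\lambda_-<1<\lambda_+$. Otherwise $\lambda_-=\lambda_+=1$.*

(b) *Let $N\le\infty$ be the number of eigenvalues of $\mathbf P$ in $[0,\lambda_-]$, counted with multiplicity. The $k$th smallest APC exists if and only if $k\le N$. In particular, a smallest APC exists if some unit vector has $\operatorname{var}\sum_i\phi_i<\lambda_-$. If the distribution is tail dependent and $N=0$, the infimum of the variance is $\lambda_-$, and along every minimizing sequence $\mathbf E[\phi_i^2;\ \delta<U_i<1-\delta]\to0$ for all $i$ and all $\delta>0$.*

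(c) *Assume in addition a power rate. Then $\mathbf P$ has no singular continuous spectrum. Its eigenvalues other than 1 have finite multiplicity and can accumulate only at 1. If the distribution is tail dependent, then $N<\infty$, the absolutely continuous spectrum is $[\lambda_-,\lambda_+]$, and the eigenfunctions are not complete.*

Part (c) includes eigenvalues embedded in the band. Thus Corollary 4.7 of DBS survives without compactness, while their eigenexpansions do not. Section 3.4 shows that the rate cannot be omitted from (c).

The next result places the compact case within the theorem.

PROPOSITION 2.3. *The operator $\mathbf P-\mathbf I$ is compact if and only if* (S) *holds and, for all $i\ne j$,*

$$\sup_{|A|,|B|\le\delta}\Pr(U_i\in A,\ U_j\in B)=o(\delta).$$

*That is, the DBS assumption is equivalent to* (S) *together with regular tails whose tail densities are zero.*

## 3. Use of the theorem in examples

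We first give a way of checking the assumptions. We then treat a family in which the APC sequence can be listed completely, a family with arbitrary correlations, and an artificial example without a power rate.

**3.1. *Checking the assumptions.***

LEMMA 3.1. *Suppose that each pair has a copula density $c$, and that for some family of tail densities we have in every corner $|c-g_{\alpha\beta}|\le r_1+r_2$, where*

$$0\le r_1\le\frac{C}{\max(x,y)},\qquad t\,r_1(tx,ty)\to0\ \text{ a.e. as }t\to0,\qquad r_2\in L_2.$$

*Then* (S) *holds and the tails are regular. If moreover $r_1\le C\max(x,y)^{\varepsilon-1}$ for some $\varepsilon\in(0,1]$ and $r_2\in L_b$ for some $b>2$, there is a power rate.*

PROOF. For (S) see Section 4.1. Let $|A|,|B|\le\delta$. By Hölder's inequality, the integral of $r_2$ over $A\times B$ is $o(\delta)$ uniformly, and it is $O(\delta^{2-2/b})$ if $r_2\in L_b$.

For $r_1$, fix $L>0$. The part of $A\times B$ where $\max(x,y)>L\delta$ contributes at most $C\delta/L$. The rest contributes at most $\delta\int_{(0,L)^2}\delta\, r_1(\delta x,\delta y)\,dx\,dy$, which is $o(\delta)$ by dominated convergence. Now let $L\to\infty$.

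Finally, $\max(x,y)^{\varepsilon-1}$ is nonincreasing in each variable. Its integral over $A\times B$ is therefore at most its integral over $(0,\delta)^2$, which is $O(\delta^{1+\varepsilon})$. □

**3.2. *An example in which the horseshoes run out.*** Consider the Clayton copula $(\sum_i u_i^{-\theta}-p+1)^{-a}$, where $\theta>0$ and $a=1/\theta$. We may take the variables to be $X_i=U_i^{-\theta}-1$. They have joint survival function $(1+\sum_i x_i)^{-a}$, and they are conditionally i.i.d. exponential given a gamma variable. Write

$$\mu(r)=\frac{\Gamma(1+r)\,\Gamma(1+a-r)}{\Gamma(1+a)}.$$

By log-convexity and symmetry about $a/2$, this function is strictly decreasing on $[0,a/2]$.

PROPOSITION 3.2. *The Clayton copula satisfies all assumptions of Theorem 2.2, and*

$$\lambda_-=1-\mu(a/2),\qquad\lambda_+=1+(p-1)\mu(a/2),\qquad N=(p-1)(\lceil a/2\rceil-1).$$

*For each integer $1\le j<a/2$ there are $p-1$ APCs of variance $1-\mu(j)$, with transformations that are polynomials of degree $j$ in the $X_i$. In particular, a smallest APC exists if and only if $\theta<1/2$.*

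Polynomial eigenfunctions arise here by the familiar mechanism of Lancaster (1969) and Buja (1990). The point is that the list is complete.

PROOF. Put $\Sigma=u^{-\theta}+v^{-\theta}\ge2$. The bivariate density is $c=g\cdot(1-1/\Sigma)^{-a-2}$, where

$$g(u,v)=(1+\theta)(uv)^{-\theta-1}\Sigma^{-a-2}\le\frac{1+\theta}{\max(u,v)}.$$

Hence $|c-g|\le C\max(u,v)^{\theta-1}$ in the lower corner, and $c$ is bounded in the other three. Lemma 3.1 gives a power rate.

Let $Y$ have density $(a+1)(1+y)^{-a-2}$ on $(0,\infty)$, so that $\mathbf EY^r=\mu(r)$. A change of variables shows that the off-diagonal entries of $M(\tau)$ between lower tails equal $\mathbf EY^{a/2+\mathrm ia\tau}=|\Gamma(1+a/2+\mathrm ia\tau)|^2/\Gamma(1+a)$. This is largest at $\tau=0$, which gives $\lambda_\pm$.

All the $P_{i|j}$ are the same operator $T$, which is nonnegative definite by conditional independence. Explicitly,

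$$T\phi(x)=\mathbf E\,\phi((1+x)Y)=\int_0^\infty\kappa(x,y)\phi(y)\,dy,\qquad\kappa(x,y)=\frac{(a+1)(1+x)^{a+1}}{(1+x+y)^{a+2}}.$$

The eigenvalues of $\mathbf P$ are $1-t$, taken $p-1$ times, and $1+(p-1)t$, where $t$ runs through the eigenvalues of $T$ on centered functions. Polynomials of degree $j<s:=a/2$ are square integrable, and $Tx^j=\mu(j)(1+x)^j$. The orthogonal polynomials of these degrees are therefore eigenfunctions, with eigenvalues $\mu(j)>\mu(s)$. It remains to show that $T\phi=t\phi$ with $t\ge\mu(s)$ forces $\phi$ to be such a polynomial.

The marginal density is $a(1+y)^{-a-1}$, so the Cauchy–Schwarz inequality gives $T|\phi|(x)\le C(1+x)^s\|\phi\|$. Approximating $\phi$ by bounded functions improves this to $T|\phi|(x)=o(x^s)$. Since $|\partial_x^j\kappa|\le C_j(1+x)^{-j}\kappa$, the eigenfunction is smooth on $[0,\infty)$ and $\phi^{(j)}(x)=o(x^{s-j})$ for every $j$.

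Let $k=\lceil s\rceil$. These bounds justify differentiating under the expectation:

$$t\phi^{(k)}(x)=\mathbf E\big[Y^k\phi^{(k)}((1+x)Y)\big].$$

The continuous function $(1+x)^{k-s}|\phi^{(k)}(x)|$ tends to zero, so it has a maximum $m$ at some point $x_0$. Suppose $m>0$ and put $b=1+x_0$. Since $Y$ is unbounded and $s\le k$,

$$t\,m\,b^{s-k}<m\,\mathbf E\big[Y^k(1+bY)^{s-k}\big]\le m\,b^{s-k}\mu(s).$$

This contradicts $t\ge\mu(s)$. Hence $\phi^{(k)}=0$. □

For $\theta=1$, for instance, the variance of a normalized additive function can come arbitrarily close to $1-\pi/4$ but cannot reach it.

**3.3. *The multivariate $t$ distribution.*** Let $X=SZ$, where $Z\sim\mathcal N(0,R)$, $R$ is a nonsingular correlation matrix, and $\nu/S^2\sim\chi^2_\nu$ independently of $Z$. Put

$$\ell=1-\lambda_{\min}(R),\qquad m=\frac{(\mathbf E|Z_1|^{\nu/2})^2}{\mathbf E|Z_1|^\nu}.$$

PROPOSITION 3.3. *For every $\nu>0$ this distribution is tail dependent and satisfies all assumptions of Theorem 2.2. A smallest APC exists if $\nu>2$ and $\ell>m/(1-m)$. If $\nu\ge7$, it exists for every nonsingular $R$.*

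PROOF. In a corner, let $\xi,\zeta\ge0$ be the quantiles with tail probabilities $x,y$. Then $x\asymp(1+\xi)^{-\nu}$, the marginal density is of order $(1+\xi)^{-\nu-1}$, and the bivariate density is of order $(1+\max(\xi,\zeta))^{-\nu-2}$. Hence $c\le C/\max(x,y)$.

As $\max(x,y)\to0$, each density and each quantile equals its leading homogeneous term up to a relative error $O(\max(x,y)^{2/\nu})$. Thus $c=g\cdot(1+O(\max(x,y)^{2/\nu}))$ with $g>0$ homogeneous of degree $-1$. Lemma 3.1 gives a power rate.

Put $Y_{(i,\pm)}=(\pm Z_i)_+^\nu/\mathbf E(Z_i)_+^\nu$. Since $\Pr(S>s)\sim Cs^{-\nu}$, dominated convergence identifies the limit (1) as $\mathbf E\min(xY_\alpha,yY_\beta)$ [compare Nikoloulopoulos, Joe and Li (2009)]. So $g_{\alpha\beta}$ is the density of the image of $dr\otimes\Pr$ under $(r/Y_\alpha,r/Y_\beta)$, restricted to $Y_\alpha Y_\beta>0$. It follows that

$$M_{\alpha\beta}(\tau)=\mathbf E\big[Y_\alpha^{1/2-\mathrm i\tau}\,Y_\beta^{1/2+\mathrm i\tau}\big].$$

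Take sums and differences of the two tails of each variable. Then $M(\tau)$ splits into the Gram matrices $M^+$ and $M^-$ of the normalized even and odd functions $|Z_i|^{\nu/2+\mathrm i\nu\tau}$ and $\operatorname{sgn}(Z_i)|Z_i|^{\nu/2+\mathrm i\nu\tau}$.

Expansion in Hermite polynomials writes $M^+$ and $M^-$ as convex combinations $\sum_k w_kR^{\circ k}$ of even and odd elementwise powers of $R$. Uniformly in $\tau$ we have $w_0\le m$ and $w_1\le(\mathbf E|Z_1|^{1+\nu/2})^2/\mathbf E|Z_1|^\nu$, and the last bound is less than 1 for $\nu>2$. Write $R=(1-\ell)I+\ell R'$ with $R'$ a correlation matrix. Schur's product theorem gives $R^{\circ k}\ge(1-\ell^k)I$ for $k\ge1$. Therefore

$$M^+\ge(1-m)(1-\ell^2)I,\qquad M^-\ge\big[w_1(1-\ell)+(1-w_1)(1-\ell^3)\big]I.$$

Let $\nu>2$ and $r=m/(1-m)$. If $\ell>r$, both bounds exceed $1-\ell$, uniformly in $\tau$. Linear transformations attain the variance $1-\ell$, so Theorem 2.2(b) applies.

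Now let $\nu\ge7$ and $\ell\le r$. Both bounds are at least $1-r$. The duplication formula and the log-convexity of $\Gamma$ give $m\le2^{(1-\nu)/2}<1/\nu$, so $r<1/(\nu-1)$. On the other hand,

$$\operatorname{corr}(X_1^2,X_2^2)=\frac{1+(\nu-2)R_{12}^2}{\nu-1}\ge\frac1{\nu-1}.$$

The centered and normalized transformations $X_1^2$ and $-X_2^2$ thus give a variance below $\lambda_-$. □

**3.4. *An example with infinitely many APCs below the band.*** Let $p=2$. For $u,v<1/2$ put $s=-\log2u$, $t=-\log2v$, and

$$g(u,v)=\frac{1_{\{|s-t|<1\}}}{8\sqrt{uv}},\qquad h=\big(1+(1+\min(s,t))^{-1/2}\big)g.$$

Set $h=0$ elsewhere. Then $b(u)=\int h(u,v)\,dv\le\sinh(1/2)<1$, and

$$c(u,v)=h(u,v)+\frac{(1-b(u))(1-b(v))}{1-\int b}$$

is a copula density. By Lemma 3.1 its tails are regular. The eigenvalues of $M(\tau)$ are $1$ and $1\pm\sin\tau/(4\tau)$, so $\lambda_-=3/4$.

For $L=4^j$, let $\phi_j$ be the unit vector proportional to $u^{-1/2}1_{\{L<s<2L\}}$. The quadratic form of $h$ is diagonal on the $\phi_j$. Its entries are at least $\frac14(1-\frac1{2L})(1+(1+2L)^{-1/2})$, which exceeds $1/4$ for large $j$. The second term of $c$ is nonnegative definite. So the vectors $(\phi,-\phi)$, with $\phi$ centered and in the span of these $\phi_j$, form an infinite-dimensional space on which $\langle\Phi,\mathbf P\Phi\rangle<\frac34\|\Phi\|^2$. Hence infinitely many eigenvalues increase to $3/4$.

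## 4. Spectral theory of the APC operator

We work with complex, uncentered functions. Define $\mathbf K$ on $L_2(0,1)^p$ by $[\mathbf K\Phi]_i=\sum_{j\ne i}P_{i|j}\phi_j$. Then $\mathbf I+\mathbf K$ is the direct sum of $\mathbf P$ and a $p$-dimensional block acting on constants. That block affects neither the essential spectrum nor the assertions about spectral type.

**4.1. *From events to functions.*** We first check that densities imply (S). Let $c\ge0$ be a kernel with bounded marginals. The kernel $\min(c,n)$ is Hilbert–Schmidt. On functions bounded by 1, the two operators differ pointwise by at most $\int(c-n)_+(u,v)\,dv$. This function is bounded and tends to zero in $L_1$, hence in $L_2$. So $c$ maps uniformly bounded sets to relatively compact sets.

The next lemma passes from indicators to general functions, in the manner of the interpolation arguments of Bradley and Bryc (1985). Write $w(u)=\min(u,1-u)$.

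LEMMA 4.1. *Let $D$ be a signed measure on the unit square such that both marginals of $|D|$ are at most $L$ times Lebesgue measure. Let $T$ be the bounded operator on $L_2(0,1)$ associated with the form $D(\psi,\phi)=\int\psi(u)\phi(v)\,D(du,dv)$. Suppose $T$ maps uniformly bounded sets to relatively compact sets, and put $\omega_D(\delta)=\delta^{-1}\sup_{|A|,|B|\le\delta}|D(A\times B)|$.*

1. *If $\omega_D(\delta)\to0$, then $T$ is compact.*
2. *If $\omega_D(\delta)=O(\delta^\varepsilon)$ with $0<\varepsilon\le1$, and $0<\eta<\varepsilon/8$, then $T=w^\eta Bw^\eta$ with $B$ compact.*

PROOF. In case 1 put $\gamma=0$. In case 2 fix $\gamma\in(\eta,\varepsilon/8)$. Let $1/q=1/2+\gamma$, and let $\mathcal B$ be the set of real $\phi\in L_2$ with $\|\phi\|_q\le1$.

For $\phi\in\mathcal B$, sort the values of $|\phi|$. This gives a partition of $(0,1)$ into sets $A_k$ with $|A_k|=2^{-k}$, $k\ge1$, and numbers $a_k$ such that $|\phi|\le a_k$ on $A_k$ and $|\phi|\ge a_k$ on $A_{k+1}$. Hence $\sum_k a_k^q2^{-k}\le2$. Let $B_l$ and $b_l$ be the corresponding objects for $\psi\in\mathcal B$. Put $x_k=a_k2^{-k/2}$ and $y_l=b_l2^{-l/2}$.

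Write the positive and negative parts of each function as integrals of indicators. With $m=\min(k,l)$ and $d=|k-l|$, we get

$$
\begin{aligned}
|D(\psi1_{B_l},\phi1_{A_k})|&\le4a_kb_l\min\{L2^{-m-d},\ \omega_D(2^{-m})2^{-m}\}\\
&\le4L^{3/4}x_ky_l\,2^{-d/4}\,\omega_D(2^{-m})^{1/4}.
\end{aligned}\tag{3}
$$

The second line replaces the minimum by a geometric mean with weights $3/4$ and $1/4$.

We claim that the sum of (3) over $\max(k,l)>n$ is at most a number $\epsilon_n\to0$ that does not depend on $\phi,\psi$. In case 1, $\sum x_k^2\le2$ and $\sum y_l^2\le2$, so $\sum_{k,l}x_ky_l2^{-d/8}$ is uniformly bounded. The remaining factor $2^{-d/8}\omega_D(2^{-m})^{1/4}$ tends to zero as $m+d\to\infty$, because $\omega_D\le L$. In case 2, $x_k\le2\cdot2^{\gamma k}$ and $y_l\le2\cdot2^{\gamma l}$. Since $k+l=2m+d$, (3) is at most $C2^{-(\varepsilon/8-\gamma)(k+l)}$. The claim follows in both cases.

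Let $\phi^{[n]}$ be $\phi$ restricted to $A_1\cup\dots\cup A_n$. It is bounded by $C_n=2^{(n+1)/q}$. For $\phi_1,\phi_2,\psi\in\mathcal B$, the claim gives

$$|D(\psi,\phi_1-\phi_2)|\le2\epsilon_n+C_n\big\|T(\phi_1^{[n]}-\phi_2^{[n]})\big\|_2.$$

By the hypothesis on $T$, the set $\mathcal B$ is totally bounded in the seminorm $\sup_{\psi\in\mathcal B}|D(\psi,\cdot)|$. In case 1 this says that $T$ is compact.

In case 2, Hölder's inequality gives $\|w^{-\eta}\phi\|_q\le\|w^{-\eta}\|_{1/\gamma}\|\phi\|_2$, and the constant is finite because $\eta<\gamma$. The form $D(w^{-\eta}\psi,w^{-\eta}\phi)$, defined first for functions vanishing near 0 and 1, therefore extends to the form of a compact operator $B$. □

PROOF OF PROPOSITION 2.3. The operator $\mathbf P-\mathbf I$ is compact if and only if all the $P_{i|j}$ are. Sufficiency of the conditions is Lemma 4.1, applied to the law of $(U_i,U_j)$. Conversely, compactness implies (S). For sets with $|B|\le\delta\to0$, the functions $\delta^{-1/2}1_B$ tend weakly to zero. Hence, for $|A|\le\delta$,

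$$\delta^{-1}\Pr(U_i\in A,\ U_j\in B)\le\|P_{i|j}(\delta^{-1/2}1_B)\|\to0.\qquad□$$

**4.2. *The tails as a convolution.*** On the half of $(0,1)$ belonging to the tail $\alpha=(i,\pm)$, write $w(u)=\frac12e^{-s}$ and $f_\alpha(s)=w(u)^{1/2}\phi_i(u)$. This identifies $L_2(0,1)^p$ unitarily with $L_2((0,\infty);\mathbb C^{2p})$. The operator defined by the measures $\Lambda_{ij}$ becomes

$$(\mathbf Wf)(s)=\int_0^\infty k(s-t)f(t)\,dt,\qquad k_{\alpha\beta}(r)=e^{r/2}g_{\alpha\beta}(1,e^r).$$

Homogeneity gives $k(-r)=k(r)^T$. Applying (2) to $(\alpha,\beta)$ and to $(\beta,\alpha)$, we obtain

$$\int_{-\infty}^\infty e^{\pm r/2}k_{\alpha\beta}(r)\,dr\le1.\tag{4}$$

The Fourier transform $\hat k(\tau)=\int k(r)e^{-\mathrm i\tau r}dr$ is therefore holomorphic for $|\operatorname{Im}\tau|<1/2$. It tends to zero as $|\operatorname{Re}\tau|\to\infty$, uniformly in closed substrips. For real $\tau$ it is Hermitian and equals $M(\tau)-I$.

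Let $\mathbf A$ denote convolution by $k$ on the whole line. Its compression $\mathbf W$ to the half-line is a matrix Wiener–Hopf operator [Gohberg and Krein (1960)].

PROPOSITION 4.2. *Under* (S) *and regular tails, $\mathbf K-\mathbf W$ is compact. With a power rate, $\mathbf K-\mathbf W=e^{-\eta s}\,\mathbf B_0\,e^{-\eta s}$ for some $\eta\in(0,1/2)$ and some compact $\mathbf B_0$.*

PROOF. By (2), the marginals of $|D_{ij}|$ are at most 3 times Lebesgue measure. The operator of $D_{ij}$ maps uniformly bounded sets to relatively compact sets, by (S) and because $\Lambda_{ij}$ has a density. Apply Lemma 4.1 to each block. □

**4.3. *The band and the existence of APCs.***

PROOF OF THEOREM 2.2(a). Since $\hat k(\tau)$ has trace zero, its extreme eigenvalues lie on opposite sides of 0, strictly so if $\hat k(\tau)\neq0$. They are continuous in $\tau$ and tend to 0 at infinity. Since $|\hat k_{\alpha\beta}(\tau)|\le\hat k_{\alpha\beta}(0)$, the largest eigenvalue is maximal at $\tau=0$. By Fourier transformation, the spectrum of $\mathbf A$ is therefore the interval $J=[\lambda_--1,\lambda_+-1]$. Tail dependence is equivalent to $\hat k(0)\ne0$, which gives the statements about the endpoints.

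As a compression of $\mathbf A$, the operator $\mathbf W$ has its spectrum in $J$. Conversely, let $z\in J$ and $\epsilon>0$. There is a compactly supported unit vector $f$ with $\|(\mathbf A-z)f\|<\epsilon$. Its translates far to the right satisfy $\|(\mathbf W-z)f\|<\epsilon$ and tend weakly to zero. So the essential spectrum of $\mathbf W$ is $J$. By Proposition 4.2 and Weyl's theorem, so is that of $\mathbf K$. □

PROOF OF THEOREM 2.2(b). Below $\lambda_-$ the spectrum of $\mathbf P$ consists of isolated eigenvalues of finite multiplicity. The spectral theorem then gives the $k$th APC for every $k\le N$. If $N<\infty$, the spectrum on the orthogonal complement of these APCs begins at $\lambda_-$, which is not an eigenvalue there. So the next infimum is $\lambda_-$ and is not attained. A trial vector of variance below $\lambda_-$ forces spectrum below $\lambda_-$, and hence $N\ge1$.

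Suppose that $N=0$ and $\lambda_-<1$, and let $\Phi_n$ be a minimizing sequence. Since $\mathbf P-\lambda_-\ge0$, we have $(\mathbf P-\lambda_-)\Phi_n\to0$. Every weak limit point lies in the kernel of $\mathbf P-\lambda_-$, so $\Phi_n\to0$ weakly. Let $\chi$ be multiplication by the indicator of $(\delta,1-\delta)$. The operator $\chi\mathbf W$ is Hilbert–Schmidt when $k$ is bounded with compact support, and so it is compact in general by $L_1$ approximation of $k$. Thus $\chi\mathbf K$ is compact, and

$$(1-\lambda_-)\chi\Phi_n=\chi(\mathbf P-\lambda_-)\Phi_n-\chi\mathbf K\Phi_n\to0.\qquad□$$

**4.4. *Inside the band.*** Weyl's theorem says nothing about spectral type or embedded eigenvalues. For these we continue a weighted resolvent across the spectrum, a standard device of resonance theory [see, e.g., Gérard (1990)].

We use the meromorphic Fredholm theorem [Reed and Simon (1978), Theorem XIII.13]. *Let $G(\zeta)$ be meromorphic on a disc, with compact values and with principal parts whose coefficients have finite rank. If $I+G(\zeta)$ is invertible at one point, then its inverse is meromorphic on the disc, and its principal parts again have coefficients of finite rank.*

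PROPOSITION 4.3. *Assume* (S) *and regular tails at a power rate. Every real $z_0\ne0$ has a punctured neighborhood in which $\mathbf K$ is purely absolutely continuous, and $\ker(\mathbf K-z_0)$ is finite-dimensional.*

PROOF. We begin by moving to the whole line. Let $\tilde{\mathbf K}$ be the direct sum of $\mathbf K$ and the compression of $\mathbf A$ to $(-\infty,0)$. It suffices to prove the assertions for $\tilde{\mathbf K}$. Let $\Omega$ be multiplication by $e^{-\eta|s|}$, with $\eta$ as in Proposition 4.2. Then

$$\tilde{\mathbf K}=\mathbf A+\Omega\mathbf B\Omega\quad\text{with }\mathbf B\text{ compact}.\tag{5}$$

Indeed, $\mathbf B$ consists of $\mathbf B_0$ and two blocks with kernel $-e^{\eta|s-t|}k(s-t)$, where $s$ and $t$ have opposite signs. By (4), $e^{\eta|r|}k(r)$ is integrable. Approximating it in $L_1$ by bounded functions of compact support approximates these blocks in norm by Hilbert–Schmidt operators.

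Next we continue $Q_0(z)=\Omega(\mathbf A-z)^{-1}\Omega$ from the upper half-plane. For $|\operatorname{Im}\tau|<\eta$, define the map $F(\tau)$ into $\mathbb C^{2p}$ by

$$F(\tau)f=\int e^{-\mathrm i\tau s-\eta|s|}f(s)\,ds.$$

Both $F(\tau)$ and $F(\bar\tau)^*$ are holomorphic in $\tau$. By Plancherel's theorem, in the weak sense,

$$Q_0(z)=\frac1{2\pi}\int_{\mathbb R}F(\bar\tau)^*(\hat k(\tau)-z)^{-1}F(\tau)\,d\tau.\tag{6}$$

Let $\Delta(\tau,z)=\det(\hat k(\tau)-z)$. As $|\operatorname{Re}\tau|\to\infty$, $\Delta(\tau,z_0)\to z_0^{2p}\ne0$. So $\Delta(\cdot,z_0)$ has finitely many zeros with $|\operatorname{Im}\tau|\le\eta$. Choose $h\in(0,\eta)$ such that all zeros with $|\operatorname{Im}\tau|\le h$ are real, and surround them by disjoint discs of radius less than $h$. For $z$ near $z_0$, the matrix $(\hat k(\tau)-z)^{-1}$ is uniformly bounded on the part of the strip $|\operatorname{Im}\tau|\le h$ outside the discs.

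By the Weierstrass preparation theorem and Puiseux's theorem, there is an integer $n\ge1$ with the following property. For $z=z_0+\zeta^n$ and $\zeta$ small, the zeros of $\Delta(\cdot,z)$ in the discs are holomorphic functions $t_1(\zeta),\dots,t_r(\zeta)$. For $\zeta\ne0$ they are distinct and have fixed multiplicities $m_1,\dots,m_r$.

In the sector $0<\arg\zeta<\pi/n$ we have $\operatorname{Im}z>0$. No $t_l(\zeta)$ is then real, because $\hat k$ is Hermitian on the real axis. So the set $I_+$ of indices with $\operatorname{Im}t_l(\zeta)>0$ is constant in the sector. Move the contour in (6) to $\operatorname{Im}\tau=h$. The vertical sides contribute nothing, by the Riemann–Lebesgue lemma, and we get

$$Q_0(z)=\frac1{2\pi}\int_{\mathbb R+\mathrm ih}\mathcal I(\tau,z)\,d\tau+\mathrm i\sum_{l\in I_+}\operatorname*{Res}_{\tau=t_l(\zeta)}\mathcal I(\tau,z),$$

where $\mathcal I$ is the integrand of (6). By Plancherel's theorem, the integral is a bounded operator that is holomorphic in $z$ near $z_0$.

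For the residues, write $\Delta=(\tau-t_l(\zeta))^{m_l}\Delta_l(\tau,\zeta)$. Here $\Delta_l$ is holomorphic and $\Delta_l(t_l(\zeta),\zeta)\neq0$ for $\zeta\ne0$. By Cramer's rule and the derivative formula for residues, each residue is a finite sum of products $F_1(\zeta)G_1(\zeta)F_2(\zeta)$. In each product, $F_2$ is a holomorphic family of maps into $\mathbb C^{2p}$, $G_1$ is a meromorphic matrix, and $F_1$ is a holomorphic family of maps out of $\mathbb C^{2p}$. All Laurent coefficients of such a product have finite rank. Thus $Q_0$ extends from the sector to a meromorphic function of $\zeta$ on a disc about 0, with a principal part of finite rank.

Now put $Q(z)=\Omega(\tilde{\mathbf K}-z)^{-1}\Omega$. For nonreal $z$, (5) and the resolvent identities give

$$Q=Q_0-Q\mathbf BQ_0=Q_0-Q_0\mathbf BQ.$$

Hence $I+\mathbf BQ_0$ has inverse $I-\mathbf BQ$, and $Q=Q_0(I+\mathbf BQ_0)^{-1}$. By the meromorphic Fredholm theorem, $Q$ also extends meromorphically in $\zeta$, with a principal part of finite rank at 0. After shrinking the disc, 0 is its only possible pole.

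The two edges of the sector correspond to real $z$ on either side of $z_0$. So $Q(x+\mathrm iy)$ stays bounded as $y\downarrow0$, locally uniformly for $x$ in a punctured neighborhood of $z_0$. By Stone's formula, the spectral measure of every vector $\Omega f$ is absolutely continuous there. These vectors are dense, which proves the first assertion.

Let $\Pi$ be the projection onto $\ker(\tilde{\mathbf K}-z_0)$. Then $\Omega\Pi\Omega$ is the strong limit of $(z_0-z)Q(z)$ as $z=z_0+\mathrm iy\to z_0$. It therefore equals minus the coefficient of $\zeta^{-n}$ in $Q$, which has finite rank. Since $\Omega$ is injective with dense range, $\Pi$ has finite rank. □

PROOF OF THEOREM 2.2(c). By Proposition 4.3, the singular part of the spectral measure of $\mathbf P$ is carried by a countable set whose only possible accumulation point is 1. So there is no singular continuous spectrum. The eigenvalues other than 1 have finite multiplicity by the same proposition.

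Under tail dependence, the compact interval $[0,\lambda_-]$ does not contain 1, and so $N<\infty$. The closure of the set of eigenvalues is countable, while the spectrum contains the nondegenerate interval $[\lambda_-,\lambda_+]$. The absolutely continuous spectrum is closed and must therefore contain this interval. Being part of the essential spectrum, it equals the interval. The absolutely continuous subspace is thus nonzero, and the eigenfunctions are not complete. □

## 5. Finite-dimensional approximation

In computations the spaces $H_i$ are replaced by finite-dimensional ones, and then every spectral value is an eigenvalue. We describe how the band appears in the simplest case. Divide each variable into $n$ equiprobable intervals, with $n$ even, and allow only transformations that are constant on these classes. This is population multiple correspondence analysis. For two variables it is the checkerboard decomposition studied by Grothe and Rieger (2024).

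Let $N_n(\lambda)$ be the number of resulting eigenvalues below $\lambda<1$. Under compactness, $N_n(\lambda)$ is bounded in $n$. The following result is an analogue of the logarithmic law for sections of the Hilbert matrix [Widom (1966)]. Its last step is the trace argument of Kac, Murdock and Szegő (1953).

THEOREM 5.1. *Assume* (S) *and regular tails. For every $\lambda<1$, as $n\to\infty$ through even integers,*

$$\frac{N_n(\lambda)}{\log n}\longrightarrow\frac1{2\pi}\int_{-\infty}^\infty\#\{\text{eigenvalues of }M(\tau)\text{ below }\lambda\}\,d\tau.$$

*The limit is finite, and it is positive exactly when $\lambda>\lambda_-$.*

PROOF. For $z<0$, let $\mathcal N_k(z)$ be the right side at $\lambda=1+z$. It is finite because $\hat k$ vanishes at infinity. It is continuous in $z$ because $\det(\hat k(\tau)-z)$ has finitely many real zeros. The positivity statement follows from the continuity of $M$.

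Let $\Pi_n$ be averaging over classes. Up to $p$ eigenvalues, we must count the eigenvalues of $\Pi_n\mathbf K\Pi_n$ below $z$. We will make three changes, each by a self-adjoint operator of norm at most $\epsilon$ plus one of rank bounded in $n$. By the minimax principle, each change shifts the threshold by at most $\epsilon$ and the count by $O(1)$.

First, replace $\mathbf K$ by $\mathbf W$, using Proposition 4.2. Second, replace $k$ by a smooth, compactly supported kernel $k_1$ with the same symmetry and with $\int\|k-k_1\|\le\epsilon$.

For the third change, return to the distance $x$ from the ends of the interval. Let $A$ be the operator on $L_2((0,\infty);\mathbb C^{2p})$ with kernel $g_1(x,y)=(xy)^{-1/2}k_1(\log(y/x))$. It commutes with dilations. After dilation by $n$, our operator is the compression to $(0,n/2)$ of $\Pi A\Pi$, where $\Pi$ averages over unit intervals.

Let $\chi$ be the indicator of $(1,\infty)$. The kernel $g_1$ is supported where $y\asymp x$, and $\|\partial_xg_1\|\le Cx^{-2}$. So the squared Hilbert–Schmidt norm of $(\Pi-I)\chi A$ is at most $C\int_1^\infty x^{-3}dx<\infty$. Also, $\Pi(1-\chi)$ has finite rank. Hence $(\Pi-\chi)A$ is compact, and so is

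$$\Pi A\Pi-\chi A\chi=(\Pi-\chi)A\Pi+\chi A(\Pi-\chi).$$

This operator does not depend on $n$, so we may replace $\Pi A\Pi$ by $\chi A\chi$. In logarithmic coordinates, what remains is the compression $A_L$ of convolution by $k_1$ to an interval of length $L=\log(n/2)$.

Since $k_1$ has compact support, for every integer $j\ge2$,

$$\operatorname{tr}A_L^j=\int_{[0,L]^j}\operatorname{tr}\big[k_1(s_1-s_2)\cdots k_1(s_j-s_1)\big]\,ds=\frac L{2\pi}\int\operatorname{tr}\hat k_1(\tau)^j\,d\tau+O(1).$$

Give each eigenvalue $t$ of $A_L$ the mass $t^2/L$. These measures are supported in a fixed compact interval and all their moments converge, so they converge weakly. The limit has no atom at any negative point, by analyticity of $\hat k_1$. Therefore the number of eigenvalues of $A_L$ below any $z'<0$, divided by $L$, tends to $\mathcal N_{k_1}(z')$.

Finally, $\mathcal N_k(z'-\epsilon)\le\mathcal N_{k_1}(z')\le\mathcal N_k(z'+\epsilon)$. For small $\epsilon$, all limit points of $N_n(\lambda)/\log n$ thus lie between $\mathcal N_k(z-4\epsilon)$ and $\mathcal N_k(z+4\epsilon)$. Let $\epsilon\to0$. □

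For tail-dependent distributions satisfying these assumptions, refining the classes produces an unbounded number of eigenvalues below any $\lambda\in(\lambda_-,1)$. This happens even when no smallest APC exists, as for the Clayton copula with $\theta\ge1/2$.

## 6. Discussion: limitations and open problems

Theorem 2.2 suggests judging a small eigenvalue against $\lambda_-$ as well as against the null value 1. Under its assumptions, variances down to $\lambda_-$ can be approached with transformations concentrated in the extreme tails. Only a variance below $\lambda_-$ guarantees a minimizer.

Several cases lie outside our results. We have taken the spaces $H_i$ to be unrestricted, whereas the compact theory of DBS allows arbitrary closed subspaces. We have required the tail measures to have densities, which excludes singular copulas such as the Marshall–Olkin family. We have also allowed noncompactness to arise only in the corners of the unit square.

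Within our setting, the weakest rate that ensures $N<\infty$ is not known. Section 3.4 shows only that some condition beyond regular tails is needed. The conditions for the $t$ distribution in Proposition 3.3 are sufficient, and we do not claim that they are necessary. Finally, Theorem 5.1 is a population statement. Estimating $\lambda_-$ from a sample, and testing whether an eigenvalue lies below it, remain open.
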